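# On the global optimization problem on a torus with $k$-wise independent noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Langevin algorithm for a generic $C^3$ function on $T^d$, with step $a\to0$ and temperature $\delta\to0$, $\delta\ge C|\ln a|^{-1}$. For every $k$ we construct a stationary, finitely dependent, $k$-wise independent noise with standard Gaussian terms, depending on the function and the parameters, which sends an explicit share of the mass to the global *maximum* from every initial point. For $k\ge a^{-2}$ this share is the largest possible on the circle, and for an open set of functions in every dimension. For an open set of functions in each dimension $d\ge2$, all the mass can be sent to saddle points.

## 1 Introduction

Let $F$ be a smooth function on the torus $T^d=R^d/Z^d$, and let $f=\nabla F$. Veretennikov and Zhizhina study the algorithm

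$$X_{n+1}=X_n-af(X_n)+\sqrt{a\delta}\,W_n, \tag{1}$$

where the $W_n$ are independent standard Gaussian vectors. Their theorem says that, for large $n$, the law of $X_n$ concentrates near the global minima of $F$ as $a\to0$ and $\delta\to0$, provided $\delta\ge C|\ln a|^{-1}$. The argument uses the Markov property and one time window, whose length does not depend on $n$. One may therefore expect that it is enough for any $k$ of the $W_n$ to be independent, with $k$ much larger than this window. Guarantees for random number generators are also of finite order.

We show that no such improvement is possible, however fast $k$ grows as $a\to0$, and we find what remains true. Let $x_-$ and $x_+$ be the points of global minimum and maximum of a generic $F$. A stationary $k$-wise independent noise can put the mass

$$\theta=\frac{\Delta F(x_-)}{\Delta F(x_-)-\Delta F(x_+)} \tag{2}$$

near $x_+$, from all initial points. For $k\ge a^{-2}$ this constant is exact if $d=1$, or if $x_-$ has the largest Laplacian among the critical points. For $F=1-\cos2\pi x$, for instance, the worst such noise makes the minimum and the maximum equally likely. For fixed small $a$ and a uniform initial point, we also describe all the laws that survive as $k\to\infty$.

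The usual analyses of (1) and its relatives, such as Chiang *et al.* (1987) and Raginsky *et al.* (2017), assume independent driving noise. For completely uniformly distributed inputs, Chen *et al.* (2011) prove consistency of Markov chain algorithms under coupling or contraction conditions, and Liu (2023) treats (1) for strongly convex $F$. On the negative side, the closest works known to us concern sums. Benjamini *et al.* (2006) construct walks with $k$-wise independent steps that have no limit law modulo an integer, and Bradley and Pruss (2009) give a stationary $k$-wise independent counterexample to the central limit theorem. Our noises are finitely dependent, so their sums obey the usual invariance principle. The failure comes from the interaction of the noise with the drift.

## 2 The idea

For a fixed realization of the noise, the map $X_0\mapsto X_n$ is a diffeomorphism of the torus, so it cannot send all points close to $x_-$. Even with independent noise there are exceptional trajectories, whose initial points depend on the future. One of them is found by running (1) backwards, and it lives near $x_+$. On the circle this is the well-known random repeller, cf. Crauel (2002). Others live near saddles. We find them by comparing volume growth with homology, in the spirit of Witten (1982) and Elworthy and Rosenberg (1996).

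To reach these trajectories we use *gates*. A gate is a piece of noise that leads from a prescribed point to another one, while no $k$ of its terms carry any information about the two points. This is a nonlinear form of secret sharing, cf. Shamir (1979).

Finally, the trajectory so constructed must attract the others. Volume contracts at the rate $\Delta F$, and on average it cannot expand. This gives the constraint $\int\Delta F\,d\nu\ge0$ on a limit law $\nu$, and hence (2). It is the only stability constraint, because a gate can also turn a tangent frame, and so spread the contraction evenly over all directions. Exchanging directions to equalize Lyapunov exponents is an idea of Mañé, developed by Bochi (2002). Here it has to be done without changing any $k$-dimensional marginal of the noise.

## 3 The setting of the problem

### 3.1 Assumptions

Write $H=\nabla^2F$.

$(A_1)$ $F\in C^3(T^d)$.

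$(A_2)$ $F$ has a unique point $x_-$ of global minimum and a unique point $x_+$ of global maximum, and $H(x_-)$ is positive definite.

$(A_3)$ The matrices $H(x)$, $x\in T^d$, span the space of symmetric matrices.

These assumptions hold on an open dense subset of $C^3(T^d)$. For $d=1$, $(A_3)$ follows from $(A_2)$. Note that $0<\theta\le1$. Throughout, $\delta=\delta(a)\to0$ as $a\to0$, and $\delta(a)\ge C|\ln a|^{-1}$ with $C=C(F)$ large enough.

For $k\ge2$, a *$k$-noise* is a sequence $(W_n)_{n\ge0}$ of standard Gaussian vectors in $R^d$, any $k$ of which are independent. It is *regular* if it is strictly stationary and $m$-dependent for some finite $m$.

We write $X_n^x$ for the solution of (1) with $X_0=x$. A *long-run law* of a noise is any weak limit point of $N^{-1}\sum_{n<N}\mathrm{Law}(X_n)$, where $X_0$ is uniform on $T^d$ and independent of the noise.

### 3.2 Main results

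**Theorem 1** *Assume $(A_1)$–$(A_3)$, and let $k(a)\ge2$ be arbitrary integers.*

*(i) There are regular $k(a)$-noises such that, for every neighbourhood $U$ of $x_+$,*

$$\liminf_{a\to0}\ \liminf_{n\to\infty}\ \inf_x\mathbf P(X_n^x\in U)\ge\theta .$$

*(ii) Suppose also that $F$ is a Morse function and that, for some $1\le j<d$, we have $\Delta F\ge0$ on the set $C_j$ of critical points of index $j$. Then there are regular $k(a)$-noises such that, for every neighbourhood $U$ of $C_j$,*

$$\lim_{a\to0}\ \liminf_{n\to\infty}\ \inf_x\mathbf P(X_n^x\in U)=1 .$$

**Theorem 2** *Assume $(A_1)$–$(A_2)$. Let $\nu_a$ be a long-run law of any $k(a)$-noise with $k(a)\ge a^{-2}$, and let $\nu$ be a limit point of $\nu_a$ as $a\to0$. Then $\nu$ is carried by the critical points of $F$, and $\int\Delta F\,d\nu\ge0$. If $d=1$, it is carried by $\{x_-,x_+\}$. Consequently, $\nu\{x_+\}\le\theta$ if $d=1$, or if $\Delta F(c)\le\Delta F(x_-)$ at every critical point $c$.*

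So on the circle the worst limiting probability of success is exactly $1-\theta$, whatever the local minima and barriers are.

For examples with $d\ge2$, take $F=G(x_1)+\dots+G(x_d)$, where $G$ is a smooth Morse function with two critical points and $|G''|$ is larger at the minimum than at the maximum. Every $C^3$-small perturbation satisfying $(A_3)$ meets both the hypothesis of Theorem 1(ii), with $j=1$, and the last hypothesis of Theorem 2.

Theorem 1 comes from a description at fixed $a$. Let $\mathcal S_a$ be the set of laws of $Y_0$, where $(Y_n,W_n)_{n\ge0}$ is a stationary sequence satisfying (1) and the $W_n$ are i.i.d. standard Gaussian. Here $Y_0$ may depend on the whole noise. The set $\mathcal S_a$ is convex. Put

$$J_a(\nu)=\int\ln\det(I-aH)\,d\nu ,$$

and let $\mathrm w$ be the Wasserstein distance of order one on $T^d$.

**Theorem 3** *Assume $(A_1)$–$(A_3)$. For all sufficiently small $a$ the following holds.*

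*(i) If $\nu\in\mathcal S_a$ and $J_a(\nu)\le0$, then for every $k$ and $\eta>0$ there is a regular $k$-noise with*

$$\limsup_{n\to\infty}\ \sup_x\ \mathrm w\big(\mathrm{Law}(X_n^x),\nu\big)\le\eta .$$

*(ii) Conversely, if $\nu$ is a weak limit of long-run laws of $k$-noises with $k\to\infty$, then $\nu\in\mathcal S_a$ and $J_a(\nu)\le0$.*

Our noises depend on $F,a,\delta$ and $k$, but not on the initial point. We do not estimate their range of dependence, and we make no claim about any particular generator.

## 4 Proofs

**1. Notation.** Let $M=\max\|H\|$ and $aM\le1/2$. Then $\phi(x)=x-af(x)$ is a $C^2$ diffeomorphism of $T^d$ homotopic to the identity. Its Jacobian matrix $D(x)=I-aH(x)$ is positive definite, and $\|D^{\pm1}\|\le2$.

Put $\xi_n=\sqrt{a\delta}\,W_n \bmod Z^d$, so that $X_{n+1}=\phi(X_n)+\xi_n$. The law $\gamma$ of $\xi_n$ has a continuous positive density. It suffices to construct the sequence $(\xi_n)$. Indeed, we can then draw each $W_n$ from its conditional law given $\xi_n$, using fresh randomness. This preserves $k$-wise independence, stationarity and finite dependence.

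The diffeomorphism $X_m\mapsto X_n$ is denoted by $\Phi_{m,n}$.

**2. Independent noise, forwards and backwards.** The forward half of the next lemma is a form of the theorem of Veretennikov and Zhizhina, and we follow their use of Girsanov's formula.

**Lemma 1** *Let the noise be i.i.d., let $N_0=\lceil a^{-3/2}\rceil$, and let $U_\pm$ be neighbourhoods of $x_\pm$. As $a\to0$, uniformly in $x$ and $n\ge N_0$,*

$$\mathbf P(\Phi_{0,n}x\notin U_-)\to0,\qquad \mathbf P(\Phi_{0,n}^{-1}x\notin U_+)\to0 .$$

*Proof.* Let $dZ=-f(Z)dt+\sqrt\delta\,dB$. By the formulae of Girsanov and Itô, the law of $Z$ on $[0,1]$ has the density

$$\exp\Big(\frac{F(Z_0)-F(Z_1)}\delta+\int_0^1\Big(\frac{\Delta F}2-\frac{|f|^2}{2\delta}\Big)(Z_s)\,ds\Big)$$

with respect to the law without drift. So its transition density at time one is at least $e^{-C_0/\delta}$, with $C_0=C_0(F)$. For $C\ge4C_0$ this is at least $a^{1/4}$. At time $t=aN_0\sim a^{-1/2}$, the law of $Z_t$ is therefore within $(1-a^{1/4})^{\lfloor t\rfloor}\to0$ in total variation of the Gibbs law, whose density is proportional to $e^{-2F/\delta}$. The Gibbs law concentrates at $x_-$.

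Consider a chain $V_{n+1}=V_n+ab(V_n)+\xi_n$ with $\sup|b+f|=O(a)$. The relative entropy of its Brownian interpolation on $[0,t]$ with respect to $Z$, from the same initial point, is

$$O\big(t(a^2+a\delta)/\delta\big)=O(\sqrt a).$$

By Pinsker's inequality, $V_{N_0}\to x_-$ in probability, uniformly in $V_0$. The Markov property extends this to all $n\ge N_0$. The choice $b=-f$ gives the first assertion.

The inverse chain is $y_{i+1}=\phi^{-1}(y_i-\xi_{n-1-i})$. The points $V_i=\phi(y_i)=y_i+O(a)$ satisfy

$$V_{i+1}=V_i+af(\phi^{-1}V_i)-\xi_{n-1-i}.$$

This is a chain of the above form for $-F$, which gives the second assertion. $\diamond$

For fixed $a$, both chains satisfy Doeblin's condition. Let $\pi_a^-$ and $\pi_a^+$ be their invariant laws. They tend to the unit masses at $x_-$ and $x_+$. Both belong to $\mathcal S_a$: for $\pi_a^+$, read the two-sided stationary inverse chain in forward time. Also, uniformly in $\nu$,

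$$J_a(\nu)=-a\int\Delta F\,d\nu+O(a^2). \tag{3}$$

In particular, $J_a(\pi_a^-)<0$ for small $a$.

We need a simple case of synchronization by noise, cf. Flandoli *et al.* (2017). For i.i.d. noise and fixed small $a$,

$$\operatorname{dist}(X_n^x,X_n^0)\to0\quad\text{in probability as }n\to\infty,\ \text{uniformly in }x. \tag{4}$$

To see this, take a small ball $U$ around $x_-$ on which $H\ge\lambda I$, with $\lambda>0$. One step multiplies the distance by at most $1-a\lambda$ when both points are in $U$, and by at most $1+aM$ otherwise. By Doeblin's condition, the proportion of time each trajectory spends outside $U$ tends in probability to $p=1-\pi_a^-(U)$, uniformly in the initial point. For small $a$ we have $2pM<(1-2p)\lambda$, and (4) follows.

**3. Stationary solutions near saddles.** This step is used only for Theorem 1(ii).

**Lemma 2** *If $F$ is a Morse function and $1\le j<d$, there are $\pi_a^j\in\mathcal S_a$ all of whose limit points as $a\to0$ are carried by $C_j$.*

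*Proof.* Let the noise be i.i.d. Let $h_1\le\dots\le h_d$ be the eigenvalues of $H$. Then $v=\prod_{i\le j}(1-ah_i)$ is the largest factor by which $D$ expands $j$-dimensional volume. Put $\psi=\min(1,\operatorname{dist}(\cdot,C_j))$, and let $\kappa>0$ be the least value of $|h_i|$ at the critical points. At every critical point,

$$\sum_{h_i<0}h_i-\sum_{i\le j}h_i+\kappa\psi\le0 . \tag{5}$$

Indeed, the difference of the two sums is zero if the index is $j$, and at most $-\kappa$ otherwise.

Fix $0<\varepsilon<1/2$. For a critical point $c$, put $|H(c)|=(H(c)^2)^{1/2}$ and $q_c(x)=\frac12\langle |H(c)|(x-c),x-c\rangle$. Near $c$ define

$$\Gamma(x)=(1-2\varepsilon)\int_{q_c(x)}^\infty\chi(t)\,dt,$$

where $0\le\chi\le1$ is smooth, equals one near zero, and has small support. Elsewhere put $\Gamma=0$. Since $|\nabla q_c|/|f|\to1$ at $c$, a small enough support gives $|\nabla\Gamma|\le(1-\varepsilon)|f|$ everywhere. The function $G=F+\Gamma$ satisfies

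$$\tfrac12\Delta G\le\sum_{h_i<0}h_i+\varepsilon dM\quad\text{at the critical points}. \tag{6}$$

Fix $x$ and put $\omega(z)=G(x+z)-G(x)-\nabla G(x)\cdot z$. A shift of the Gaussian variable gives

$$\mathbf E\,e^{(G(X_1^x)-G(x))/\delta}=e^{a(|\nabla\Gamma|^2-|f|^2)/(2\delta)}\ \mathbf E\,e^{\omega(a\nabla\Gamma+\sqrt{a\delta}\,W)/\delta},$$

with $f$ and $\nabla\Gamma$ evaluated at $x$. We have $|\nabla\omega(z)|\le K|z|$, where $K$ depends only on $G$. Hence the last exponent is at most $\zeta+2Ka^{3/2}|f|^2/\delta$, where

$$\zeta=\omega(\sqrt{a\delta}\,W)/\delta+Ka^{3/2}|W|^2 .$$

As $|\zeta|\le2Ka|W|^2$, we get $\ln\mathbf Ee^\zeta=\mathbf E\zeta+O(a^2)=\frac a2\Delta G(x)+o(a)$, uniformly in $x$. So for small $a$,

$$\frac1a\ln\Big(v\,e^{a\kappa\psi}\,\mathbf E\,e^{(G(X_1^x)-G(x))/\delta}\Big)\le-\frac{\varepsilon|f|^2}{4\delta}+\frac{\Delta G}2-\sum_{i\le j}h_i+\kappa\psi+o(1)\le2\varepsilon dM .$$

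Near the critical points the last inequality follows from (5), (6) and continuity. Elsewhere it follows from $\delta\to0$. By iteration,

$$\mathbf E\prod_{n<N}v(X_n^x)\,e^{a\kappa\psi(X_n^x)}\le e^{2\max|G|/\delta}\,e^{2\varepsilon dMaN}. \tag{7}$$

Restrict $\Phi_{0,N}$ to $T^j\times\{0\}$ and project onto the first $j$ coordinates. The resulting map of $T^j$ has degree one, so its Jacobian integrates to one. Hence, for every realization of the noise,

$$\int_{T^j\times\{0\}}\prod_{n<N}v(X_n^x)\,dx\ge1 .$$

Integrate (7) over this subtorus. We find that $\mathbf E\exp\big(a\kappa\min_x\sum_{n<N}\psi(X_n^x)\big)$ is bounded by the right side of (7). By Jensen's inequality,

$$\limsup_{N\to\infty}\ \frac1N\,\mathbf E\min_x\sum_{n<N}\psi(X_n^x)\le\frac{2\varepsilon dM}\kappa .$$

For each $N$, start from the first point of a fixed dense sequence that attains the minimum to within one. Average the laws of the first $N$ shifts of $(X_n,\xi_n)_{n\ge0}$, and take a weak limit point as $N\to\infty$. It is a stationary solution with i.i.d. noise. Its marginal $\pi_a^j$ does not depend on $\varepsilon$, and $\int\psi\,d\pi_a^j\le2\varepsilon dM/\kappa$ for small $a$. $\diamond$

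**4. Products of Jacobian matrices.** Let $GL^+$ be the group of $d\times d$ matrices with positive determinant. Let $\mu$ be its Haar measure, restricted to $\{g:\|g^{\pm1}\|\le2\}$ and normalized. It is invariant under inversion and under left and right multiplication by $SO(d)$. Put $\Pi_L(u)=D(u_L)\cdots D(u_1)$ for $u\in(T^d)^L$.

**Lemma 3** *For small $a$ there is $L_0$ such that the image of Lebesgue measure under $\Pi_{L_0}$ dominates a positive multiple of $\mu$.*

*Proof.* Say that a $C^1$ map *covers* a value if it takes this value at a point where its differential is onto. This property is stable under small changes of the value and $C^1$-small changes of the map.

Consider $\Sigma_p(u)=H(u_1)+\dots+H(u_p)$ as a map into the symmetric matrices. Since $\int H\,dx=0$, assumption $(A_3)$ shows that every nonzero linear functional of $H(x)$ takes both signs. This has two consequences.

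First, the partial derivatives of $H$, taken at all points, span the symmetric matrices. So some $\Sigma_p$ covers every point of a ball, say with centre $h$ and radius $r$. Then $\Sigma_{np}$ covers the ball with centre $nh$ and radius $nr$.

Second, the convex cone generated by the $H(x)$ is the whole space. By Carathéodory's theorem and rounding of the coefficients, $-nh$ is within $d^2M$ of a finite sum of Hessians.

Taking $nr>d^2M$ and renaming $p$, we conclude that some $\Sigma_p$ covers $0$.

The product $P(u)=\Pi_{2p}(u_1,\dots,u_p,u_p,\dots,u_1)$ is symmetric, and $(I-P)/(2a)\to\Sigma_p$ in $C^1$ as $a\to0$. Thus for small $a$ the map $P$ covers all symmetric matrices near $I$.

Choose such a matrix $S$, with distinct eigenvalues and with $S^{-1}$ also covered. The map $(S_0,S_1,S_2)\mapsto S_0S_1S_2$, from triples of symmetric matrices to all matrices, is a submersion at $(S^{-1},S,I)$. Indeed, the image of its differential contains $S^{-1}(A+SB)$ for all symmetric $A,B$, and the antisymmetric part $(SB-BS)/2$ of $SB$ is arbitrary. Hence $\Pi_{6p}$ covers $I$ as a map into $GL^+$.

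By the submersion theorem, the law of $\Pi_{6p}$ dominates a measure with a continuous, compactly supported density that is positive on an open set $V\ni I$. The $n$-th convolution power of this density is continuous and positive on $V^n$. Since $GL^+$ is connected, $V^n$ contains the compact support of $\mu$ for large $n$. $\diamond$

From now until the end of step 10, $a$ is fixed and small. None of the conditions on $a$ involves $k$.

**5. Steering a frame.** We call elements of $SO(d)$ frames. For $g\in GL^+$ and a frame $R$, there is a unique factorization $gR=(g\star R)A$, where $g\star R$ is a frame and $A$ is upper triangular with positive diagonal. This defines a smooth action of $GL^+$ on frames. For $g\in SO(d)$ it is left multiplication.

**Lemma 4** *For every $r\ge1$ there are $L\ge1$, a law $\rho$ on $(T^d)^L$ with bounded density, and laws $\rho_{R,R'}$ on $(T^d)^L$, measurable in the frames $R,R'$, with the following properties. Under $\rho_{R,R'}$ we have $\Pi_L(u)\star R=R'$ almost surely, and any $r$ coordinates have the same joint law as under $\rho$.*

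*Proof.* Take independent matrices $g_1,\dots,g_r,g_{r+2},\dots,g_{2r+1}$ with law $\mu$. Let $A$ be the triangular factor of one more independent matrix with law $\mu$. Put

$$R_1=(g_r\cdots g_1)\star R,\qquad R_2=(g_{2r+1}\cdots g_{r+2})^{-1}\star R',\qquad g_{r+1}=R_2AR_1^{-1}.$$

Then $(g_{2r+1}\cdots g_1)\star R=R'$.

We claim that the joint law of any $r$ of the $g_i$ does not depend on $R,R'$. This is clear if $g_{r+1}$ is not among them. Otherwise some $g_i$ with $i\le r$ and some $g_{i'}$ with $i'\ge r+2$ are omitted. Condition on $A$ and on all matrices except $g_i,g_{r+1},g_{i'}$. By the invariance of $\mu$, the frames

$$(g_i\cdots g_1)\star R\qquad\text{and}\qquad(g_{2r+1}\cdots g_{i'})^{-1}\star R'$$

are then independent and uniform on $SO(d)$. The matrix $g_{r+1}$ depends on $R,R'$ only through these frames. The claim follows.

Now let $R,R'$ themselves be independent and uniform. Given the $g_i$ with $i\ne r+1$, the frames $R_1,R_2$ are independent. Their densities are bounded by a constant, because the action is smooth and $\mu$ has compact support. For exactly uniform $R_1,R_2$, the matrix $R_2AR_1^{-1}$ would have law $\mu$. So the joint law of all the $g_i$ is at most a constant times $\mu^{\otimes(2r+1)}$. In particular, by the claim, each $g_i$ has a law absolutely continuous with respect to $\mu$ also when $R,R'$ are fixed.

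Replace each $g_i$, independently, by a sample from Lebesgue measure on $(T^d)^{L_0}$ conditioned on $\Pi_{L_0}=g_i$, and concatenate the samples. This is well defined by Lemma 3. For fixed $R,R'$ it gives $\rho_{R,R'}$. For uniform $R,R'$ it gives $\rho$, whose density is bounded, again by Lemma 3. $\diamond$

**6. Gates.** A noise term $\xi$ acts on states $s=(x,R)\in T^d\times SO(d)$ by

$$(x,R)\mapsto\big(\phi(x)+\xi,\ D(x)\star R\big).$$

**Lemma 5** *For every $k$ there are $\ell$, a law $Q$ on $(T^d)^\ell$ with bounded density, and laws $Q_{s,s'}$ on $(T^d)^\ell$, measurable in the states $s,s'$, with the following properties. A word $(\xi_0,\dots,\xi_{\ell-1})$ with law $Q_{s,s'}$ takes $s$ to $s'$ almost surely, and any $k$ of its terms have the same joint law as under $Q$.*

*Proof.* Let $s=(x,R)$ and $s'=(x',R')$. Apply Lemma 4 with $r=2k$, and put $\ell=2k+L+1$. We choose positions $u_0=x,u_1,\dots,u_\ell=x'$ and set $\xi_n=u_{n+1}-\phi(u_n)$.

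Let $u_1,\dots,u_k$ and $\phi(u_{k+L+1}),\dots,\phi(u_{2k+L})$ be independent and uniform. Given these, draw the middle positions $u_{k+1},\dots,u_{k+L}$ by Lemma 4, with the two frames chosen so that

$$\big(D(u_{\ell-1})\cdots D(u_0)\big)\star R=R'.$$

The resulting word takes $s$ to $s'$. Its law is $Q_{s,s'}$.

Any $k$ terms of the word involve at most $2k$ middle positions. So their joint law is unchanged if we draw the middle positions from $\rho$, independently of the rest. Make this modification. The frames now play no role.

The chosen $k$ terms omit some $\xi_i$ with $0\le i\le k$ and some $\xi_{i'}$ with $k+L\le i'\le2k+L$. The three groups

$$(u_1,\dots,u_i),\qquad(u_{i+1},\dots,u_{i'}),\qquad(u_{i'+1},\dots,u_{\ell-1})$$

are independent. They determine, respectively, the terms $\xi_n$ with $n<i$, with $i<n<i'$, and with $n>i'$. The terms of the first kind are i.i.d. uniform, since $u_{n+1}$ is uniform given the earlier positions. So are those of the third kind, since $\phi(u_n)$ is uniform given the later positions. Those of the second kind do not involve $x$ or $x'$. Hence the law of the chosen terms does not depend on $s,s'$.

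Let $Q$ be the law of the modified word when $x$ is uniform and $x'=0$. It has the same $k$-dimensional marginals. Its density is bounded, because $(u_0,\dots,u_{\ell-1})$ has a bounded density and is mapped to the word by a diffeomorphism of $(T^d)^\ell$. $\diamond$

Since the density of $\gamma$ is bounded below, there are $0<q<1$ and a law $Q'$ with

$$\gamma^{\otimes\ell}=qQ+(1-q)Q' . \tag{8}$$

A *waiting period* is a string of independent words with law $Q'$, whose number equals $i\ge0$ with probability $q(1-q)^i$.

**7. A reference trajectory.** We begin the proof of Theorem 3(i). By mixing $\nu$ with a little of $\pi_a^-$, we may assume that $J_a(\nu)<0$. Let $(Y_n,\xi_n)$ be a stationary solution with i.i.d. noise and marginal $\nu$.

Fix integers $N_1,N_2$ and form independent *stretches*, numbered $0,1,2,\dots$

- Stretch $0$ has initial point $0$. Its noise consists of $N_1$ independent terms with law $\gamma$, followed by an independent waiting period.
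- For $i\ge1$, the initial point and the first $N_2$ noise terms of stretch $i$ are a copy of $(Y_0,\xi_0,\dots,\xi_{N_2-1})$. They are followed by an independent waiting period.

Run (1) along each stretch, and let $B_i$ be the product of the Jacobian matrices along stretch $i$. As the initial frame $R_i$ take an orthonormal basis of right singular vectors of $B_i$, chosen measurably, listed in a uniformly random order, with one sign adjusted so that $R_i\in SO(d)$. The columns of $B_iR_i$ are orthogonal. So its triangular factor is diagonal, and its entries $\sigma_{i,1},\dots,\sigma_{i,d}$ are the singular values in random order. Therefore

$$\mathbf E\ln\sigma_{i,p}=d^{-1}\,\mathbf E\ln\det B_i,\qquad p=1,\dots,d. \tag{9}$$

Each stretch now has an initial and a final state. Between consecutive stretches insert a gate with law $Q_{s,s'}$, where $s$ is the final state of the first and $s'$ is the initial state of the second. Given the stretches and their frames, the gates are drawn independently. We obtain one infinite noise sequence, and the trajectory $Z_n=X_n^0$ runs through all the stretches.

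Any $k$ terms of this sequence are independent with law $\gamma$. Indeed, condition on the stretches and frames. By Lemma 5, the law of the $k$ terms is unchanged if all gates are replaced by independent words with law $Q$. By (8), a waiting period followed by such a word is obtained by drawing words with law $\gamma^{\otimes\ell}$ until one comes from the component $Q$. So the modified sequence is a concatenation of pieces, each of which has a length determined by the past and, given the past, has i.i.d. terms with law $\gamma$. Such a sequence is i.i.d.

**8. The reference trajectory attracts.** Let $\tau$ be the time at which stretch $1$ begins. In the frames carried along $Z$, the Jacobian matrices $D(Z_{\tau+n})$, $n\ge0$, become upper triangular matrices $A_n$ with positive diagonal and $\|A_n^{\pm1}\|\le2$.

Call stretch $i\ge1$ together with the next gate a cycle. The cycle lengths are i.i.d. with mean $N_2+\ell/q$. The sum of $\ln(A_n)_{pp}$ over cycle $i$ is at most $\ln\sigma_{i,p}+\ell\ln2$. These upper bounds are i.i.d. in $i$. By (9) their mean is at most

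$$N_2J_a(\nu)/d+(\ell/q)\ln2 .$$

Take $N_2$ so large that this is negative. Almost surely, the longest cycle begun by time $n$ has length $o(n)$. So the strong law of large numbers gives a constant $c>0$ such that, almost surely and uniformly in $0\le m\le n$,

$$\sum_{m\le t<n}\ln(A_t)_{pp}\le-c(n-m)+o(n),\qquad p=1,\dots,d .$$

An entry of $A_{n-1}\cdots A_m$ is a sum of at most $(n+1)^d$ products. Each product consists of at most $d-1$ off-diagonal factors and at most $d$ runs of diagonal factors. Hence, for an almost surely finite random $K\ge1$,

$$\|D(Z_{\tau+n-1})\cdots D(Z_{\tau+m})\|\le Ke^{-c(n-m)+cn/4},\qquad0\le m\le n. \tag{10}$$

Lift the trajectories to $R^d$, and put $e_n=X^x_{\tau+n}-Z_{\tau+n}$, with $|e_0|$ equal to the distance on the torus. Since $\phi\in C^2$, we have $|e_{n+1}-D(Z_{\tau+n})e_n|\le C_1|e_n|^2$. By (10) and variation of constants, the numbers $y_n=e^{3cn/4}|e_n|$ satisfy

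$$y_n\le Ky_0+KC_1e^c\sum_{m<n}e^{-cm/2}y_m^2 .$$

By induction, $y_n\le2Ky_0$ for all $n$, provided $4K^2C_1e^cy_0\le1-e^{-c/2}$.

The laws of $K$ and of $\tau-N_1$ do not depend on $N_1$. Moreover, $y_0\le2^{\tau-N_1}\operatorname{dist}(X_{N_1}^x,X_{N_1}^0)$, and the first $N_1$ noise terms are i.i.d. So (4) gives

$$\sup_x\ \mathbf E\sup_{n\ge\tau}\operatorname{dist}(X_n^x,Z_n)\to0,\qquad N_1\to\infty. \tag{11}$$

**9. Making the noise regular.** By the strong law, almost surely every limit point of the empirical measures of $Z$ dominates $N_2(N_2+\ell/q)^{-1}\nu$. Choose $N_2$ large, then $N_1$ large by (11), and then $N$ large. We get

$$\mathrm w\Big(\frac1N\sum_{i<N}\mathrm{Law}(Z_i),\,\nu\Big)\le\frac\eta3,\qquad\frac1N\sum_{i<N}\sup_x\mathbf E\operatorname{dist}(X_i^x,Z_i)\le\frac\eta3 . \tag{12}$$

Mark each integer independently with probability $p$. Call $[n,n+N)$ a *block* if there is no mark in $(n,n+N)$, and the last mark at or before $n$ is at $n-iN$ for some integer $0\le i\le p^{-2}$. Blocks are disjoint. The probability that a block starts at a given site is

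$$\beta=\sum_{0\le i\le p^{-2}}p(1-p)^{iN+N-1},$$

and $N\beta\to1$ as $p\to0$.

Fill the blocks with independent copies of the first $N$ terms of the noise of step 7. Fill the other sites with independent terms of law $\gamma$. The result is a shift-equivariant function of finite range of an i.i.d. sequence, so it is stationary and finitely dependent. Given the marks, any $k$ terms are independent with law $\gamma$. We therefore have a regular $k$-noise.

Let $n\ge N$. For each $0\le i<N$, a block starts at $n-i$ with probability $\beta$, and these events are disjoint. Given such an event, the content of the block is independent of $X_{n-i}^x$. So (12) yields, for every $x$,

$$\mathrm w\big(\mathrm{Law}(X_n^x),\nu\big)\le2\eta/3+\sqrt d\,(1-N\beta).$$

For small $p$ this is at most $\eta$. Theorem 3(i) is proved.

**10. The converse.** For any noise, $\Phi_{0,N}$ is a diffeomorphism, so $\int\prod_{n<N}\det D(X_n^x)\,dx=1$. By Jensen's inequality, $\int\sum_{n<N}\ln\det D(X_n^x)\,dx\le0$. Thus

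$$J_a(\nu')\le0\quad\text{for every long-run law }\nu'\text{ of every noise}. \tag{13}$$

This inequality passes to weak limits.

Next, averaging over shifts shows that a long-run law of a $k$-noise is the marginal of a stationary solution $(Y_n,\xi_n)$ in which any $k$ of the $\xi_n$ are independent with law $\gamma$. The space $(T^d\times T^d)^{\mathbb N}$ is compact. Any limit point of the laws of these solutions as $k\to\infty$ is a stationary solution with i.i.d. noise. This proves Theorem 3(ii). $\diamond$

**11. Proof of Theorem 1.** Fix $0\le t<\theta$. By (3) and step 2,

$$a^{-1}J_a\big((1-t)\pi_a^-+t\pi_a^+\big)\to-(1-t)\Delta F(x_-)-t\Delta F(x_+)<0 .$$

So we can let $t=t(a)$ tend to $\theta$ so slowly that the left side stays negative. Apply Theorem 3(i) to this mixture, with $k=k(a)$ and $\eta=a$. The mixtures converge to a law with mass $\theta$ at $x_+$, which proves (i).

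For (ii), use $(1-t)\pi_a^-+t\pi_a^j$. By Lemma 2 and the hypothesis on $C_j$, the upper limit of $a^{-1}J_a$ is at most $-(1-t)\Delta F(x_-)$. This is negative for every $t<1$. Let $t(a)$ tend to one slowly, and conclude in the same way. $\diamond$

**12. Proof of Theorem 2.** The inequality $\int\Delta F\,d\nu\ge0$ follows from (3) and (13), neither of which uses $(A_3)$.

Let $\Psi$ be the time-one map of $\dot x=-f(x)$, and let $n_a=\lfloor1/a\rfloor$. Gronwall's inequality gives, for every realization,

$$\operatorname{dist}\big(X_{m+n_a},\Psi(X_m)\big)\le C_2\Big(a+\sqrt{a\delta}\,\max_{i\le n_a}\Big|\sum_{t<i}W_{m+t}\Big|\Big).$$

The terms of the sum are independent, since $n_a\le k(a)$. By Doob's inequality, the right side has mean $O(a+\sqrt\delta)$, uniformly in $m$. Averaging over $m$ and letting $a\to0$, we get $\int(F-F\circ\Psi)\,d\nu=0$. The integrand vanishes at the critical points and is positive elsewhere, so $\nu$ is carried by the critical points.

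Now let $d=1$. Take disjoint open arcs $U_\pm\ni x_\pm$, and let $E=T^1\setminus U_+$. Fix a window of $k=k(a)$ consecutive times. The noise in it is i.i.d.

Let $m,n$ lie in the window, with $n-m\ge N_0$. By Lemma 1, with probability $1-o(1)$ the map $\Phi_{m,n}$ sends both ends of $E$ into $U_-$, and $\Phi_{m,n}^{-1}x_+\in U_+$. Then $\Phi_{m,n}(E)$ is an arc that has its ends in $U_-$ and avoids $x_+$. So $\Phi_{m,n}(E)\subset U_-$.

Let $b$ be the number of times in the window at which $X$ is outside $U_-\cup U_+$. If $m<n$ are two such times, then $\Phi_{m,n}(E)\not\subset U_-$. This holds however $X_m$ depends on the noise. Counting pairs, we obtain

$$\mathbf E\,b^2\le2kN_0+o(1)\,k^2=o(k^2),$$

uniformly over the windows, because $k\ge a^{-2}$. Hence $\mathbf E\,b=o(k)$. The arcs can be taken arbitrarily small, so $\nu$ is carried by $\{x_-,x_+\}$.

Finally, put $p=\nu\{x_+\}$. In either case named in the theorem, $\Delta F\le\Delta F(x_-)$ on the support of $\nu$. Therefore

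$$0\le\int\Delta F\,d\nu\le p\,\Delta F(x_+)+(1-p)\,\Delta F(x_-),$$

that is, $p\le\theta$. $\diamond$

## References

Benjamini, I., Kozma, G., and Romik, D. (2006). Random walks with $k$-wise independent increments. *Electron. Commun. Probab.*, **11**, 100–107.

Bochi, J. (2002). Genericity of zero Lyapunov exponents. *Ergodic Theory Dynam. Systems*, **22**, 1667–1696.

Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. *Stochastic Process. Appl.*, **119**, 3300–3318.

Chen, S., Dick, J., and Owen, A. B. (2011). Consistency of Markov chain quasi-Monte Carlo on continuous state spaces. *Ann. Statist.*, **39**, 673–701.

Chiang, T.-S., Hwang, C.-R., and Sheu, S.-J. (1987). Diffusion for global optimization in $R^n$. *SIAM J. Control Optim.*, **25**, 737–753.

Crauel, H. (2002). Invariant measures for random dynamical systems on the circle. *Arch. Math.*, **78**, 145–154.

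Elworthy, K. D. and Rosenberg, S. (1996). Homotopy and homology vanishing theorems and the stability of stochastic flows. *Geom. Funct. Anal.*, **6**, 51–78.

Flandoli, F., Gess, B., and Scheutzow, M. (2017). Synchronization by noise. *Probab. Theory Related Fields*, **168**, 511–556.

Liu, S. (2023). Langevin quasi-Monte Carlo. *Advances in Neural Information Processing Systems*, **36**.

Raginsky, M., Rakhlin, A., and Telgarsky, M. (2017). Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *Proceedings of the 30th Conference on Learning Theory*, 1674–1703.

Shamir, A. (1979). How to share a secret. *Commun. ACM*, **22**, 612–613.

Veretennikov, A. Yu. and Zhizhina, E. A. *On stochastic algorithms for the global optimization problem on a torus.*

Witten, E. (1982). Supersymmetry and Morse theory. *J. Differential Geom.*, **17**, 661–692.
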